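\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Hc}{\mathcal H}
\newcommand{\br}{{\boldsymbol\rho}}
\newcommand{\Pb}{\mathbf P}

\title{Exponentially Optimal Kernel Two-Sample Tests\\ for Quantum Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given copies of two unknown quantum states, a two-sample test decides whether the states are equal. For classical data, Zhu, Chen and Chen showed that a kernel test has the best possible type-II error exponent. For mixed quantum states, only bounds on the exponent have been available. We determine the exact exponent of the quantum kernel test, whose statistic is built from swap operators, for every pair of states on a separable Hilbert space. It is the classical exponent evaluated at the Cholesky pivots of the two states in the least favorable basis. No level $\alpha$ test does better in the worst case over orientations of the pair or, in finite dimension, on average over orientations. Unlike in the classical case, no test is best against every alternative. We then determine the trade-off between the type-I and type-II exponents. It is given by sandwiched R\'enyi divergences of orders in $(0,1)$, and is attained by an explicit test that does not depend on the dimension. As an application, we obtain an optimal test for the presence of an unknown number of change-points in a sequence of unknown quantum states.
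\end{abstract}

\section{Introduction}
The two-sample problem asks whether two sources of independent data are the same, with no model for either. When the data are quantum systems, the sources are described by density operators, and the question arises whenever one device is checked against another. The tester must now choose a measurement as well as a decision rule. The standard choice, due to B\u adescu, O'Donnell and Wright \cite{BOW}, estimates the squared Hilbert--Schmidt distance by averaging swap operators. It is the quantum form of the maximum mean discrepancy (MMD) statistic \cite{Gretton}.

Tests of a given level can be compared by the rate at which their type-II error probabilities vanish. For classical distributions $P$ and $Q$, sampled in proportions $c$ and $1-c$, Zhu, Chen and Chen \cite{ZCC} (see also \cite{ZCCY}) proved that the MMD test has the exponent
\begin{equation}\label{eq:classical}
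D^*=\inf_R\; cD(R\|P)+(1-c)D(R\|Q),
\end{equation}
where $D$ is the Kullback--Leibler divergence. They also proved that no level $\alpha$ test does better against any alternative. On finite alphabets, the trade-off between the two error exponents \cite{Gutman,Ramdas} and second-order terms \cite{HRK} are known as well.

Much less is known for quantum data. For pure states, Buhrman et al.\ \cite{BCWW} found the error of the test that projects onto the symmetric subspace. Grootveld et al.\ \cite{GYCGP} posed the quantum version of the problem of \cite{ZCC}. Using tomography, they obtained the lower bound $\|\rho-\sigma\|_1^2/16$ on the exponent per copy, in finite dimension and for equal sample sizes, and left the optimal exponent open. The exact results that we know of for mixed states concern a single sample. The quantum Sanov theorem of \cite{Bjel} requires a known alternative. Keyl \cite{Keyl} and Hayashi \cite{Hayashi} proved large deviation theorems for particular measurements, and related rates govern testing with Keyl's measurement \cite{HC} and certain composite problems \cite{HF}. Universal one-sample testing is studied in \cite{FVK}. These results do not cover the kernel test, which measures both samples jointly. Moreover, the quantum method of types loses factors of order $N^{d^2}$ for $N$ copies in dimension $d$, so it does not reach the nonparametric setting directly.

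Our first goal is the exact exponent of the quantum kernel test. We prove a Sanov-type theorem for several quantum samples on any separable Hilbert space, and deduce that the exponent is
\[
K^*=-\log\sup_e\sum_l\delta^e_l(\rho)^c\,\delta^e_l(\sigma)^{1-c}.
\]
Here $e$ ranges over finite orthonormal systems, and $\delta^e_l$ is the $l$th Cholesky pivot in the system $e$. No assumption is made on the states.

Our second goal is optimality. The classical statement fails as it stands: already for qubits, no test is best against all alternatives, and no test attains the relative entropy analogue of \eqref{eq:classical} against all of them. What survives is that $K^*$ is optimal among all level $\alpha$ tests when the common orientation of the two states is unknown. We then let the level decay exponentially and determine the trade-off curve in the same sense, apart from its values at possible jumps. A quantum version of Gutman's test attains the whole curve, for all alternatives at once.

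Section~\ref{sec:pre} defines the test. Section~\ref{sec:main} contains the main results, Section~\ref{sec:change} applies them to change detection, and Section~\ref{sec:ex} works out examples. The longer proofs are in the appendix.

\section{Maximum mean discrepancy, quantum two-sample testing, and test threshold}\label{sec:pre}
Let $\Hc$ be a separable complex Hilbert space, of finite or infinite dimension. A state is a positive operator of trace one. Logarithms are natural, $H$ is the Shannon entropy, $h$ is the binary entropy, and $0^0=1$. We write $\{A\le g\}$ for a spectral projector of $A$.

Change detection will require more than two samples, so we allow any fixed number $k\ge2$. The set $[N]=\{1,\dots,N\}$ is partitioned into $X_1,\dots,X_k$, where $|X_j|=n_j\ge 2$ and $n_j/N\to c_j>0$. The systems in $X_j$ are in state $\rho_j$. We put $\br=(\rho_1,\dots,\rho_k)$ and $\Theta=\bigotimes_j\rho_j^{\otimes n_j}$.

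\paragraph{Maximum mean discrepancy}
If a source emits a random unit vector $x$, its state $\rho=\mathbf E\,xx^*$ is the mean embedding for the kernel $|\langle x,y\rangle|^2$. The MMD between two sources is therefore $\|\rho_1-\rho_2\|_2$. The kernel is the expectation of the operator $S_{ab}$ that swaps systems $a$ and $b$. For $A\subset[N]$, let $\bar S_A$ be the average of $S_{ab}$ over pairs in $A$. These averages commute when the sets are nested or disjoint. The kernel statistic is
\begin{equation}\label{eq:M}
M=\sum_j\frac{n_j}N\bar S_{X_j}-\bar S_{[N]}.
\end{equation}
For $k=2$,
\[
M=\frac{n_1n_2}{N(N-1)}\Big(\bar S_{X_1}+\bar S_{X_2}-\frac2{n_1n_2}\sum_{a\in X_1,\,b\in X_2}S_{ab}\Big),
\]
a multiple of the unbiased estimator of the squared MMD \cite{BOW,Gretton}. A version for several states appears in \cite{FSG}.

\paragraph{Quantum two-sample testing}
The null hypothesis $H_0$ is that all $\rho_j$ are equal. A test $T$ is a sequence of operators $0\le T_N\le I$ on $\Hc^{\otimes N}$, representing acceptance of $H_0$. Its error probabilities and type-II error exponent are
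\[
\alpha_N(\omega)=1-\Tr T_N\omega^{\otimes N},\qquad
\beta_N(\br)=\Tr T_N\Theta,\qquad
E_T(\br)=\liminf_{N\to\infty}-\frac1N\log\beta_N(\br).
\]
Fix $0<\alpha<1$. The test is level $\alpha$ if $\alpha_N(\omega)\le\alpha$ for all $N$ and all states $\omega$. It is asymptotically level $\alpha$ if $\limsup_N\alpha_N(\omega)\le\alpha$ for each $\omega$. For a unitary $U$, we call $\br^U=(U\rho_jU^*)_j$ an orientation of $\br$. A test is \emph{invariant} if $T_N$ commutes with every $U^{\otimes N}$. The kernel test $\{M\le\gamma_N\}$ is invariant.

\paragraph{A suitable threshold}
The following bound is cruder than that of \cite{BOW}, but it is enough here.
\begin{lemma}\label{lem:var}
Under $H_0$, $M$ has mean zero and variance at most $16k/N$.
\end{lemma}
\begin{proof}
All swaps have the same mean and have variance at most one. Swaps of disjoint pairs are uncorrelated, and each pair in $A$ meets $2|A|-3$ pairs. So $\bar S_A$ has variance at most $4/|A|$. The standard deviation of $M$ is then at most $\sum_j2\sqrt{n_j}/N+2/\sqrt N\le4\sqrt{k/N}$.
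\end{proof}
By Chebyshev's inequality, the kernel test is level $\alpha$ with
\begin{equation}\label{eq:gamma}
\gamma_N=4\sqrt{k/(\alpha N)}.
\end{equation}

\section{Main results}\label{sec:main}
We begin with a large deviation theorem for a joint measurement of the samples.

\subsection{Extended quantum Sanov's theorem}
For a Young diagram $\lambda$, let $[\lambda]$ be the corresponding irreducible representation of the symmetric group, and let $f_\lambda$ be its dimension. If $\lambda$ has $|A|$ boxes, let $\Pi^A_\lambda$ project onto the $[\lambda]$-isotypic subspace for the permutations of $A$. The normalized row lengths of the measured diagram estimate a spectrum \cite{KW}. As in \cite{BOW,Christandl}, we measure one diagram for each sample and one for the pooled sample. An \emph{outcome} is a tuple $\Lambda=(\lambda^1,\dots,\lambda^k,\nu)$ for which the product of commuting projectors
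\[
\Pi_\Lambda=\Pi^{[N]}_\nu\prod_j\Pi^{X_j}_{\lambda^j}
\]
is nonzero. Its probability is $p(\Lambda)=\Tr\Pi_\Lambda\Theta$. The statistic $M$ is a function of $\Lambda$, and so is the empirical Holevo information
\[
\hat\chi(\Lambda)=\frac1N\log\frac{f_\nu}{f_{\lambda^1}\cdots f_{\lambda^k}}.
\]

We need two rates. A \emph{frame} is a finite orthonormal sequence $e=(e_1,\dots,e_d)$. The \emph{pivot} $\delta^e_l(\rho)$ is the squared distance from $\rho^{1/2}e_l$ to the span of $\rho^{1/2}e_1,\dots,\rho^{1/2}e_{l-1}$. The pivots sum to at most one, and
\[
\delta^e_1(\rho)\cdots\delta^e_l(\rho)=\det\big(\langle e_a,\rho e_b\rangle\big)_{a,b\le l}=:\Delta^e_l(\rho).
\]
Put $Z_e=\sum_l\prod_j\delta^e_l(\rho_j)^{c_j}$ and
\begin{equation}\label{eq:Kstar}
K^*=-\log\sup_eZ_e=\inf_e\inf_z\sum_jc_jD\big(z\,\|\,\delta^e(\rho_j)\big),
\end{equation}
where $z$ ranges over probability vectors. For nonincreasing $z$, the quantity $D(z\|\delta^e(\rho))$ is Keyl's rate \cite{Keyl} for the estimate $\sum_lz_le_le_l^*$.

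For a state $\omega$ of finite rank and $u>0$, put
\begin{equation}\label{eq:Phi}
\Phi_\omega(u)=-(1+u)\sum_jc_j\log\Tr\big(\omega^{u/2}\rho_j\omega^{u/2}\big)^{\frac1{1+u}}
=u\sum_jc_j\widetilde D_{\frac1{1+u}}(\rho_j\|\omega),
\end{equation}
where $\widetilde D$ is the sandwiched R\'enyi divergence \cite{MDSFT,WWY}. Each trace is at most one, by H\"older's inequality. For $r>0$ define
\begin{equation}\label{eq:Kr}
K(r)=\inf_{\omega\text{ of finite rank}}\ \sup_{u>0}\ \big(\Phi_\omega(u)-ur\big).
\end{equation}
This function is nonincreasing, and $K(r\pm)$ denote its one-sided limits. Both rates are the same for all orientations of $\br$.

\begin{theorem}[Extended quantum Sanov's theorem]\label{thm:sanov}
For any states $\rho_1,\dots,\rho_k$, any sequence $\gamma_N\to0$ and any $r\ge0$,
\begin{align}
\liminf_{N\to\infty}-\frac1N\log\Pb\big(M\le\gamma_N\ \text{or}\ \hat\chi\le\gamma_N\big)&\ge K^*,\label{eq:sanov1}\\
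\liminf_{N\to\infty}-\frac1N\log\Pb\big(\hat\chi\le r+\gamma_N\big)&\ge K(r+).\label{eq:sanov2}
\end{align}
\end{theorem}
We first prove an inequality in finite dimension. We then reduce the general case to it by deleting the few systems that fall outside a fixed finite-dimensional subspace. The deletion does not commute with the measurement, but its effect on the diagrams can be bounded deterministically. See Appendix~\ref{app:sanov}.

\subsection{Exact exponent of type-II error probability}
\begin{theorem}\label{thm:exact}
The kernel test $\{M\le\gamma_N\}$, with $\gamma_N$ as in \eqref{eq:gamma}, is level $\alpha$. Whenever the $\rho_j$ are not all equal,
\[
\lim_{N\to\infty}-\frac1N\log\beta_N(\br)=K^*,\qquad 0<K^*<\infty.
\]
\end{theorem}
\begin{proof}
The level comes from Lemma~\ref{lem:var}, the lower bound from \eqref{eq:sanov1}, and the upper bound from Theorem~\ref{thm:converse}(a) below. A unit vector outside the kernels of all the $\rho_j$ gives $K^*<\infty$. Appendix~\ref{app:converse} shows that every frame satisfies
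\begin{equation}\label{eq:fid}
\sum_l\sqrt{\delta^e_l(\rho)\,\delta^e_l(\sigma)}\le\frac{1+F(\rho,\sigma)}2,
\qquad F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1.
\end{equation}
H\"older's inequality then gives $K^*\ge2\min(c_i,c_j)\log\frac2{1+F(\rho_i,\rho_j)}$ for $i\ne j$. This is positive if $\rho_i\ne\rho_j$.
\end{proof}

\subsection{Optimal exponent and the trade-off between the two errors}
The next theorem places no restriction on the measurement, which may even depend on $\br$.

\begin{theorem}\label{thm:converse}
Let $T$ be any asymptotically level $\alpha$ test.
\begin{itemize}
\item[(a)] $\inf_UE_T(\br^U)\le K^*$. If $T$ is invariant, then $\limsup_N-\frac1N\log\beta_N(\br)\le K^*$.
\item[(b)] If $\dim\Hc<\infty$, then $\int E_T(\br^U)\,dU\le K^*$, where $dU$ is the Haar probability measure.
\item[(c)] If moreover the $\rho_j$ are invertible and $E_T(\br)>K^*$, then $E_T(\br^U)<K^*$ for some $U$.
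\end{itemize}
\end{theorem}
\begin{proof}[Proof outline]
We place the Cholesky factors of the states on the boundary of an analytic disc. The boundary consists of their rotations, and at the center only the pivots remain. Jensen's formula bounds the average of $\log\beta_N$ over the boundary from below by its value at the center. There the problem is classical, and the change of measure of \cite{ZCC} applies. The full proof is in Appendix~\ref{app:converse}.
\end{proof}

In particular, the kernel test has the minimax exponent over \emph{every} unitarily invariant class of alternatives. Section~\ref{sec:ex} shows that the reference to orientations cannot be removed.

We now let the level $a_N\in(0,1)$ depend on $N$. Let $C_\nu$ be the number of irreducible constituents, counted with multiplicity, of the restriction of $[\nu]$ to $\mathfrak S_{n_1}\times\dots\times\mathfrak S_{n_k}$. The \emph{entropy test} accepts $H_0$ when
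\begin{equation}\label{eq:enttest}
N\hat\chi\le\log(C_\nu/a_N).
\end{equation}
It is invariant, and it uses no knowledge of the states or of the dimension.

\begin{theorem}\label{thm:tradeoff}
For any states $\rho_1,\dots,\rho_k$, the following hold.
\begin{itemize}
\item[(a)] The entropy test has $\alpha_N(\omega)\le a_N$ for all $N$ and $\omega$. If $-\frac1N\log a_N\to r\in[0,\infty)$, then its type-II error exponent is at least $K(r+)$.
\item[(b)] Let $r>0$. If a test has $\liminf_N-\frac1N\log\alpha_N(\omega)\ge r$ for every $\omega$, then
\[
\limsup_{N\to\infty}-\frac1N\log\sup_U\beta_N(\br^U)\le K(r-).
\]
\item[(c)] $K(0+)=K^*$. If $\dim\Hc<\infty$ and the $\rho_j$ are invertible, then $K$ is continuous on $(0,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof outline]
Under every null state, $e^{N\hat\chi}/C_\nu$ has mean one. Under a fixed alternative, $\log C_\nu$ is negligible on the scale $N$, so \eqref{eq:sanov2} applies. For the converse, we average the alternative over unitaries that fix $\omega$, which makes the problem classical. The full proof is in Appendix~\ref{app:tradeoff}.
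\end{proof}

So at each continuity point $r$, hence at all but countably many $r$, the optimal type-II exponent for an unknown orientation is exactly $K(r)$. We do not know whether $K$ can have jumps for singular states or in infinite dimension.

\subsection{Discussions}
\paragraph{Separated alternatives}
Let $k=2$, $c_1=c_2$ and $\dim\Hc\ge2$. Consider all pairs with $\frac12\|\rho_1-\rho_2\|_1\ge\epsilon$, where $0<\epsilon\le1$. They satisfy $F\le\sqrt{1-\epsilon^2}$ \cite{FvdG}. Pure states at distance $\epsilon$ give equality both here and in \eqref{eq:fid} (see Section~\ref{sec:ex}). By Theorems~\ref{thm:exact} and~\ref{thm:converse}, the minimax exponent over this class is therefore
\[
\log\frac2{1+\sqrt{1-\epsilon^2}}
\]
in every dimension, and the kernel test attains it without knowing $\epsilon$. The bound $\epsilon^2/4$ of \cite{GYCGP} is the first term of its expansion.

\paragraph{Kernel choice}
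For classical data, all bounded continuous characteristic kernels have the same exponent \cite{ZCC}. For quantum data, a test adapted to a basis can beat the swap kernel in some orientations. In high dimension, such gains are fragile. Let $\dim\Hc=m<\infty$ and $\epsilon>0$. By Theorem~\ref{thm:converse}(b) and Markov's inequality, the set $\mathcal U=\{U:E_T(\br^U)\le K^*+\epsilon\}$ has measure at least $\epsilon/(K^*+\epsilon)$. A function on the unitary group that is $1$-Lipschitz for $\|\cdot\|_2$ deviates from its mean by $t$ or more with probability at most $2e^{-\kappa mt^2}$, for an absolute constant $\kappa>0$ \cite{MM}. Hence the mean distance from a Haar unitary to $\mathcal U$ is at most $\sqrt{\log(2+2K^*/\epsilon)/(\kappa m)}$. For a typical orientation, a rotation of order $m^{-1/2}$ reduces the advantage of any competing test to at most $\epsilon$.

\paragraph{Threshold choice}
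The exponent in Theorem~\ref{thm:exact} is the same for every threshold $\gamma_N\to0$ that keeps the test asymptotically level $\alpha$. A sharper calibration than \eqref{eq:gamma} changes only subexponential factors.

\paragraph{Separate measurements}
In finite dimension, one could instead apply Keyl's estimator to each sample and compare the estimates. His theorem \cite{Keyl} then leads to the expression \eqref{eq:Kstar}, with $z$ nonincreasing. The attainability of $K^*$ by \emph{some} test is in this sense implicit in his work when $\dim\Hc<\infty$. That route does not give the exponent of the kernel test, the converse for joint measurements, or the infinite-dimensional case.

\section{Application to off-line change detection}\label{sec:change}
A source emits $N\ge4$ independent systems, which under $H_0$ are all in the same state. Under $H_1$, the sequence consists of intervals $X_1,\dots,X_k$ with $n_j/N\to c_j>0$, in states $\rho_1,\dots,\rho_k$ that are not all equal. In contrast with \cite{Sentis}, the states are unknown and may be mixed. The change-points and their number are also unknown.

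The scan test of \cite{ZCC} is not available, since the statistics for different change-points do not commute. We use nested partitions instead. Let $\mathcal B_l$ be the partition of $[N]$ into $2^l$ intervals with endpoints $\lfloor iN/2^l\rfloor$, and let $M(\mathcal B_l)$ be its statistic \eqref{eq:M}. These statistics commute. We accept $H_0$ if
\begin{equation}\label{eq:change}
M(\mathcal B_l)\le\sqrt{32/\alpha}\;N^{-1/4}\qquad\text{for all }1\le l\le\tfrac12\log_2N.
\end{equation}

\begin{theorem}
The test \eqref{eq:change} is level $\alpha$ and satisfies $\lim_N-\frac1N\log\beta_N=K^*$ under every such alternative. This is optimal in the sense of Theorem~\ref{thm:converse}, even among tests that are told the change-points.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:var}, the null variances sum to at most $32/\sqrt N$. Chebyshev's inequality and the union bound give the level. The test is an invariant $k$-sample test for $\mathcal X=(X_j)$, so Theorem~\ref{thm:converse} gives the upper bound on its exponent.

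For the lower bound, fix a large $l$. Obtain the partition $\mathcal A=(A_j)$ by moving each change-point to the nearest endpoint of $\mathcal B_l$. Then
\[
M(\mathcal B_l)=M(\mathcal A)+\sum_j\frac{|A_j|}N\,M(\mathcal B_l|_{A_j}),
\]
and all terms commute. Let $\Gamma$ project onto the subspace where the pooled diagram $\nu$ has at most $4^{-l}N$ rows. It commutes with all permutations, and $\Tr(I-\Gamma)\Theta$ decays faster than any exponential, by \eqref{eq:tight} below. The diagram of $A_j$ is contained in $\nu$. So \eqref{eq:Mlower} below gives $M(\mathcal A)\le M(\mathcal B_l)+2^{1-l}$ on the range of $\Gamma$.

Next, the operator $M'=\sum_j\frac{n_j}N\bar S_{A_j\cap X_j}-\bar S_{[N]}$ commutes with both $M(\mathcal A)$ and $M(\mathcal X)$. For large $N$, it is within $C2^{-l}$ of each in operator norm, where $C$ depends only on the $c_j$. Thus, for every $g$,
\[
\{M(\mathcal A)\le g\}\le\{M'\le g+C2^{-l}\}\le\{M(\mathcal X)\le g+2C2^{-l}\}.
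\]
Since $l$ is arbitrary, the exponent of the test is at least $\liminf_N-\frac1N\log\Pb(M(\mathcal X)\le\gamma)$ for every $\gamma>0$. The limit of this quantity as $\gamma\downarrow0$ is at least $K^*$, because otherwise a diagonal choice of $\gamma_N\to0$ would contradict \eqref{eq:sanov1}.
\end{proof}

\section{Examples}\label{sec:ex}
We take $k=2$ and $c_1=c_2=\frac12$.

\paragraph{Pure states}
Let the states be given by unit vectors $x,y$ with $\langle x,y\rangle=F\ge0$. The single vector $e_1=(x+y)/\|x+y\|$ gives equality in \eqref{eq:fid}. So $K^*=\log\frac2{1+F}$, in agreement with \cite{BCWW}.

If $F=0$, then $K(r)=\log2-r$ for $0<r\le\log2$. Indeed, $\Phi_\omega(1)\ge\log2$ for every $\omega$. Conversely, let $\omega$ have eigenvectors $(x\pm y)/\sqrt2$ and entropy $r$. Then $\Phi_\omega(u)=\log2-\log\Tr\omega^u$, and the supremum in \eqref{eq:Kr} is attained at $u=1$.

\paragraph{No uniformly best test}
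Let $\rho_1=\operatorname{diag}(q,1-q)$ and $\rho_2=\operatorname{diag}(1-q,q)$ with $\frac12<q<1$. For a basis $e$, the number $w=\sqrt{\delta^e_1(\rho_1)\delta^e_1(\rho_2)}$ ranges over $[\sqrt{q(1-q)},\frac12]$, and $Z_e=w+q(1-q)/w$. Therefore
\[
K^*=-\log\big(\tfrac12+2q(1-q)\big)\;<\;-\log\big(2\sqrt{q(1-q)}\big)=D^*.
\]
For $q=0.9$, the two values are about $0.386$ and $0.511$.

Measuring in the standard basis and applying the test of \cite{ZCC} gives a level $\alpha$ test with exponent $D^*$ at this pair. By Theorem~\ref{thm:converse}(c), no test matches both this test and the kernel test at all alternatives. Also, \eqref{eq:classical} with the quantum relative entropy in place of $D$ equals $D^*$ at every orientation of this pair. By Theorem~\ref{thm:converse}(a), no test attains that formula against all alternatives.

\section{Conclusion}
The kernel two-sample test is optimal for quantum data of unknown orientation, in finite or infinite dimension. Its exponent is the classical one evaluated at Cholesky pivots. The entropy test extends this optimality to exponentially small levels, and a multiscale kernel test extends it to change detection. The subexponential factors, and the behavior when the states vary with the sample size, remain to be determined.

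\appendix
\section*{Appendix}
\section{Proof of the extended quantum Sanov's theorem}\label{app:sanov}
We use the following standard facts \cite{FH,Harrow}. Write $t^\lambda=\prod_it_i^{\lambda_i}$, and write $\binom n\lambda$ for the multinomial coefficient.
\begin{itemize}
\item[(F1)] On the range of $\Pi^A_\lambda$, the sum of all swaps in $A$ equals $\frac12\sum_i\lambda_i^2-\frac12\sum_i(\lambda^{\mathsf T}_i)^2$. Here $\lambda_i$ and $\lambda_i^{\mathsf T}$ are the row and column lengths.
\item[(F2)] If $(\lambda^1,\dots,\lambda^k,\nu)$ is an outcome for any partition of any set, then $\bigotimes_j[\lambda^j]$ occurs in the restriction of $[\nu]$, with some multiplicity $\mu_\Lambda\ge1$. Consequently $\lambda^j\subset\nu$, the partial sums of $\nu$ are at most those of $\sum_j\lambda^j$, and
\[
\prod_jf_{\lambda^j}\le f_\nu\le\binom N{n_1,\dots,n_k}\prod_jf_{\lambda^j}.
\]
\item[(F3)] For positive trace-class $Y$, $\Tr\Pi_\lambda Y^{\otimes n}=f_\lambda s_\lambda(Y)$. The Schur function $s_\lambda(Y)$ is a sum of monomials in the eigenvalues $\xi_1\ge\xi_2\ge\cdots$ of $Y$.
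\item[(F4)] If $\dim\Hc=m<\infty$, then $\Hc^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes[\lambda]$, summed over diagrams with at most $m$ rows. Here $V_\lambda$ is the irreducible representation of the unitary group with highest weight $\lambda$, and $\mu_\Lambda$ is also the multiplicity of $V_\nu$ in $\bigotimes_jV_{\lambda^j}$. We have
\[
\dim V_\lambda\le(n+1)^{m^2},\qquad s_\lambda(Y)\le\xi^\lambda\dim V_\lambda,\qquad f_\lambda\le\binom n\lambda,
\]
and $\log f_\lambda=nH(\lambda/n)+O_m(\log(n+1))$.
\end{itemize}

These facts show that both statistics control the distance between the diagrams. Put $x^j=\lambda^j/n_j$, $z=\nu/N$ and $\bar x=\sum_j\frac{n_j}Nx^j$. By (F2) and summation by parts,
\[
\langle\bar x,z\rangle\ge\|z\|_2^2,\qquad -\sum_i\bar x_i\log z_i\le H(z).
\]
If $\lambda$ has $n$ boxes and at most $b$ rows, then (F1) gives $-b/(n-1)\le\bar S_A-\|\lambda/n\|_2^2\le0$ on the range of $\Pi_\lambda^A$. So if $\nu$ has at most $b$ rows,
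\begin{align}
M(\Lambda)&\ge\sum_j\frac{n_j}N\|x^j-z\|_2^2-\frac{2kb}N,\label{eq:Mlower}\\
N\hat\chi(\Lambda)&\ge\sum_jn_jD(x^j\|z)-O_{b,k}(\log N).\label{eq:chilower}
\end{align}

\subsection{Finite dimension}
The next lemma adapts the highest weight method of \cite{Keyl} to several samples.
\begin{lemma}\label{lem:master}
Let $\dim\Hc=m<\infty$, and let the $\rho_j$ be any positive operators. For each outcome $\Lambda$, there is an orthonormal basis $e$ such that every $t=\sum_it_ie_ie_i^*$ with $t_i\ge0$ satisfies
\[
t^\nu\,p(\Lambda)\le(N+1)^{m^2}\prod_jf_{\lambda^j}\,s_{\lambda^j}\big(t^{1/2}\rho_jt^{1/2}\big).
\]
\end{lemma}
\begin{proof}
Let $Q^e$ project onto the span of the product basis vectors in which each $e_i$ occurs $\nu_i$ times. Its range contains $v\otimes[\nu]$, where $v$ is a highest weight vector of $V_\nu$. By Schur's lemma, the Haar average of $Q^e$ over bases is at least $\Pi_\nu^{[N]}/\dim V_\nu$. The operator $W=\bigotimes_j\Pi^{X_j}_{\lambda^j}\rho_j^{\otimes n_j}$ is positive. Hence some basis satisfies
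\[
p(\Lambda)=\Tr\Pi^{[N]}_\nu W\le\dim V_\nu\,\Tr Q^eW.
\]
Now use $t^\nu Q^e\le t^{\otimes N}$, followed by (F3) and (F4).
\end{proof}

\subsection{Separable Hilbert space}
\begin{lemma}\label{lem:reduce}
Let $0<\epsilon<\frac12$ and $R>0$. Let $P$ be a projector of finite rank $m$ such that $\tau=\max_j\Tr\rho_j(I-P)$ satisfies $8\tau^\epsilon\le e^{-R}$. Suppose that $p(\Lambda)\ge e^{-RN}$. Then there is an outcome $\Lambda'$ on $P\Hc$, with sample sizes $n_j'\le n_j$ of sum $N'\ge(1-\epsilon)N$, such that:
\begin{itemize}
\item[(i)] each diagram of $\Lambda'$ is contained in the corresponding diagram of $\Lambda$;
\item[(ii)] $N'\hat\chi(\Lambda')\le N\hat\chi(\Lambda)+Nh(\epsilon)$;
\item[(iii)] $p(\Lambda)\le4(N+1)^{(k+1)m}e^{2Nh(\epsilon)}p'(\Lambda')$, where $p'$ is computed with $P\rho_jP$ in place of $\rho_j$.
\end{itemize}
\end{lemma}
\begin{proof}
For $J\subset[N]$, let $P_J$ act as $I-P$ on the systems in $J$ and as $P$ on the others. These projectors are orthogonal and sum to $I$, and $\sum_{|J|>\epsilon N}\Tr P_J\Theta\le2^N\tau^{\epsilon N}\le p(\Lambda)/4$. Since $\sqrt{p(\Lambda)}=\|\Pi_\Lambda\Theta^{1/2}\|_2$, the triangle inequality gives
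\begin{equation}\label{eq:triangle}
\tfrac12\sqrt{p(\Lambda)}\le\sum_{|J|\le\epsilon N}\|\Pi_\Lambda P_J\Theta^{1/2}\|_2.
\end{equation}
The sum has at most $e^{Nh(\epsilon)}$ terms. Fix a set $J$ that gives the largest one.

Let $\Lambda'$ range over outcomes for the samples $X_j\setminus J$, and $\Lambda''$ over outcomes for the samples $X_j\cap J$. Empty diagrams are allowed. The projectors $\Pi_{\Lambda'}\Pi_{\Lambda''}$ sum to $I$. Suppose that $\Pi_\Lambda\Pi_{\Lambda'}\Pi_{\Lambda''}\ne0$. This product is unchanged if we insert
\[
\Pi^{X_j}_{\lambda^j}\,\Pi^{X_j\setminus J}_{\lambda'^j}\,\Pi^{X_j\cap J}_{\lambda''^j}
\qquad\text{or}\qquad
\Pi^{[N]}_\nu\,\Pi^{[N]\setminus J}_{\nu'}\,\Pi^J_{\nu''}
\]
after $\Pi_\Lambda$. So these operators are nonzero. Applying (F2) to them and to $\Lambda''$ gives (i), together with
\[
f_{\lambda^j}\le\binom{n_j}{|X_j\cap J|}f_{\lambda'^j}f_{\lambda''^j},\qquad
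f_\nu\ge f_{\nu'}f_{\nu''}\ge f_{\nu'}\prod_jf_{\lambda''^j}.
\]
The product of the binomial coefficients is at most $\binom N{|J|}\le e^{Nh(\epsilon)}$, so (ii) holds too.

It follows that $\Pi_\Lambda=\Pi_\Lambda\sum'\Pi_{\Lambda'}$, where $\sum'$ runs over those $\Lambda'$ that satisfy (i) and (ii). Therefore
\[
\|\Pi_\Lambda P_J\Theta^{1/2}\|_2^2\le{\sum}'\Tr\Pi_{\Lambda'}P_J\Theta P_J\le{\sum}'p'(\Lambda').
\]
The nonzero terms have diagrams with at most $m$ rows, so there are at most $(N+1)^{(k+1)m}$ of them. Taking the largest and using \eqref{eq:triangle} gives (iii).
\end{proof}

Call a sequence of outcomes, defined for infinitely many $N$, \emph{regular} if $-\frac1N\log p(\Lambda)$ has a finite limit. There are only $e^{O(\sqrt N)}$ outcomes, by the bound on the number of integer partitions. So a sequence of events with finite exponent contains a regular sequence with the same exponent. It is thus enough to bound the exponents of regular sequences.

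Lemma~\ref{lem:reduce} applies to a regular sequence for every $\epsilon$, with $P$ independent of $N$. By (i), $\nu$ has at most $\epsilon N$ boxes below row $m$. Hence every regular sequence satisfies
\begin{equation}\label{eq:tight}
\lim_{d\to\infty}\limsup_{N\to\infty}\frac1N\sum_{i>d}\nu_i=0,
\qquad\text{and $\nu$ has $o(N)$ rows.}
\end{equation}

\paragraph{Proof of \eqref{eq:sanov2}}
Take a regular sequence with $\hat\chi\le r+o(1)$. Obtain $\Lambda'$ from Lemma~\ref{lem:reduce}, and then a basis $e$ of $P\Hc$ from Lemma~\ref{lem:master}. Put $\omega=\sum_i(\nu'_i/N')e_ie_i^*$ and $t=\omega^u$, so that $t^{\nu'}=e^{-uN'H(\nu'/N')}$. For $a=1/(1+u)$, (F3) gives
\[
f_\lambda s_\lambda(Y)^a\le f_\lambda s_\lambda(Y^a)\le(\Tr Y^a)^n,
\qquad\text{so}\qquad
f_\lambda s_\lambda(Y)\le f_\lambda^{-u}(\Tr Y^a)^{n(1+u)}.
\]
Let $\theta=1-2\epsilon/\min_jc_j$, with $\epsilon$ small enough that $\theta>0$. For large $N$ we have $n_j'\ge\theta c_jN$. By (ii) and (F4), we also have $N'H(\nu'/N')-\sum_j\log f_{\lambda'^j}\le N(r+2h(\epsilon))$. Since $\omega$ is supported in $P\Hc$ and the traces in \eqref{eq:Phi} are at most one, Lemma~\ref{lem:master} yields
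\[
p'(\Lambda')\le(N+1)^{m^2}\exp\Big(-N\big[\theta\,\Phi_\omega(u)-u(r+2h(\epsilon))\big]\Big)
\qquad\text{for all }u>0.
\]
The state $\omega$ does not depend on $u$. So by (iii), the exponent of the sequence is at least $\theta K\big((r+2h(\epsilon))/\theta\big)-2h(\epsilon)$. Let $\epsilon\downarrow0$.\qed

\paragraph{Proof of \eqref{eq:sanov1}}
Take a regular sequence with $M\le o(1)$, or one with $\hat\chi\le o(1)$. In both cases,
\[
\|\lambda^j/n_j-\nu/N\|_2\to0\qquad\text{for all }j.
\]
In the first case, this follows from \eqref{eq:Mlower} and \eqref{eq:tight}. In the second, apply \eqref{eq:chilower} to $\Lambda'$. By (i), (ii) and Pinsker's inequality, the upper limit of the distance is $O(\sqrt{h(\epsilon)})$, and $\epsilon$ is arbitrary. Pass to a subsequence along which $\nu_i/N\to z_i$ for all $i$. Then $\lambda^j_i/N\to c_jz_i$, and $\sum_iz_i=1$ by \eqref{eq:tight}.

Fix a finite $d\le\dim\Hc$ and $L>1$. For a nonincreasing sequence $\lambda$, put $\lambda_*=\sum_{i>d}\lambda_i$ and $\lambda^\circ=(\lambda_1,\dots,\lambda_d,\lambda_*)$. Also put $g_l(\lambda)=\lambda_l-\lambda_{l+1}$ for $l<d$, and $g_d(\lambda)=\lambda_d$. Apply Lemma~\ref{lem:reduce} with $m\ge d$, and then Lemma~\ref{lem:master} with
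\[
t_i=L^{-\min(i,\,d+1)}.
\]

Let $\rho$ be one of the operators $P\rho_jP$, and let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $Y=t^{1/2}\rho\,t^{1/2}$. The eigenvalues majorize the diagonal, so $\sum_{i>d}\xi_i\le L^{-d-1}$. For $l\le d$, the product $\xi_1\cdots\xi_l$ is at most the sum of the principal $l\times l$ minors of $Y$. The corresponding minors of $\rho$ sum to at most one, and every nonleading minor carries at least one extra factor $1/L$. Hence
\[
\xi_1\cdots\xi_l\le t_1\cdots t_l\,\big(\Delta^e_l(\rho)+1/L\big).
\]
By (F4) and the multinomial theorem, a diagram $\lambda$ with $n$ boxes therefore satisfies
\begin{align*}
f_\lambda s_\lambda(Y)&\le(n+1)^{m^2}\binom n{\lambda^\circ}\Big(\sum_{i>d}\xi_i\Big)^{\lambda_*}\prod_{l\le d}(\xi_1\cdots\xi_l)^{g_l(\lambda)}\\
&\le(n+1)^{m^2}e^{nH(\lambda^\circ/n)}\;t^\lambda\prod_{l\le d}\big(\Delta^e_l(\rho)+1/L\big)^{g_l(\lambda)}.
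\end{align*}

Insert this into Lemma~\ref{lem:master} for $\Lambda'$. Apart from polynomial factors, the resulting bound depends on the diagrams only through their sizes and their first $d$ rows. By (i), these differ from those of $\Lambda$ by at most $\epsilon N$. The numbers $\log t_i$ and $\log(\Delta_l^e+1/L)$ are bounded in terms of $d$ and $L$ alone. So we may let $N\to\infty$ and then $\epsilon\downarrow0$, with $d$ and $L$ fixed. The factors $t^{\lambda'^j}$ cancel $t^{\nu'}$ on the exponential scale, and (iii) gives
\[
\lim\frac1N\log p(\Lambda)\le H(z^\circ)+\log\sup_e\prod_j\prod_{l\le d}\big(\Delta^e_l(\rho_j)+1/L\big)^{c_jg_l(z)},
\]
where the supremum is over all frames of length $d$ in $\Hc$.

The minors lie in $[0,1]$. So as $L\to\infty$, the product converges uniformly in $e$ to $\prod_{l\le d}w_l^{z_l}$, where $w_l=\prod_j\delta^e_l(\rho_j)^{c_j}$. Since $\sum_lw_l\le e^{-K^*}$, the log-sum inequality gives
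\[
\lim\frac1N\log p(\Lambda)\le-(1-z_*)K^*+h(z_*).
\]
Finally let $d\uparrow\dim\Hc$, so that $z_*\to0$.\qed

\section{Proofs of Theorem~\ref{thm:converse} and inequality \eqref{eq:fid}}\label{app:converse}
Fix a frame $e=(e_1,\dots,e_d)$ and a state $\rho$. Let $q_1,\dots,q_d$ be the Gram--Schmidt vectors of $\rho^{1/2}e_1,\dots,\rho^{1/2}e_d$, with $q_l=0$ when the $l$th pivot is zero. The vectors $v_l=\rho^{1/2}q_l$ satisfy
\[
\sum_lv_lv_l^*\le\rho,\qquad\langle e_i,v_l\rangle=0\quad(i<l),\qquad\langle e_l,v_l\rangle=\sqrt{\delta^e_l(\rho)}.
\]
For $\zeta\in\mathbb C$, let $U_\zeta$ multiply $e_i$ by $\zeta^i$, and multiply the orthogonal complement of the frame by $\zeta^{d+1}$. Let $A(\zeta):\mathbb C^d\to\Hc$ have columns $\zeta^{-l}U_\zeta v_l$. By the vanishing above, $A$ is a polynomial in $\zeta$, and $A(0)$ has columns $\sqrt{\delta_l^e(\rho)}\,e_l$. For $|\zeta|=1$, the operator $U_\zeta$ is unitary and $A(\zeta)A(\zeta)^*\le U_\zeta\rho U_\zeta^*$.

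\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take any frame with $Z_e>0$, and construct $A_j$ from $\rho_j$ as above. The polynomial $\phi(\zeta)=T_N^{1/2}\bigotimes_jA_j(\zeta)^{\otimes n_j}$ satisfies $\|\phi(\zeta)\|_2^2\le\beta_N(\br^{U_\zeta})$ on the unit circle. At the center,
\[
\|\phi(0)\|_2^2=\sum_{y\in[d]^N}\langle e_y,T_Ne_y\rangle\,\delta(y),
\qquad e_y=\bigotimes_ae_{y_a},\qquad
\delta(y)=\prod_j\prod_{a\in X_j}\delta^e_{y_a}(\rho_j).
\]

Let $z_l=Z_e^{-1}\prod_j\delta^e_l(\rho_j)^{c_j}$, and draw $y$ from $z^{\otimes N}$. The level constraint at the state $\sum_lz_le_le_l^*$ says that $\langle e_y,T_Ne_y\rangle\in[0,1]$ has mean at least $1-\alpha-o(1)$. By the law of large numbers, $\frac1N\log\big(\delta(y)/z^{\otimes N}(y)\big)\to\log Z_e$ in probability. Hence $\|\phi(0)\|_2^2\ge Z_e^Ne^{-o(N)}$.

Apply Jensen's formula to the scalar polynomial $\langle\phi(0),\phi(\zeta)\rangle$, followed by the Cauchy--Schwarz inequality. With $d\zeta$ denoting the uniform probability measure on the circle, we get
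\[
\int-\frac1N\log\beta_N(\br^{U_\zeta})\,d\zeta\le-\frac1N\log\|\phi(0)\|_2^2\le-\log Z_e+o(1).
\]
For an invariant test the integrand is constant, which proves the second claim in (a). In general, Fatou's lemma gives $\int E_T(\br^{U_\zeta})\,d\zeta\le-\log Z_e$, which proves the first.

For (b), apply the last bound to $\br^V$ with the frame $Ve$, where $V$ is unitary. This gives $\int E_T(\br^{VU_\zeta})\,d\zeta\le-\log Z_e$. Integrate over $V$ and optimize over $e$.

For (c), let $\eta>0$. If $U$ is close enough to $V$, then $e^{-\eta}V\rho_jV^*\le U\rho_jU^*\le e^\eta V\rho_jV^*$ for all $j$. The two type-II error probabilities then differ by a factor of at most $e^{\eta N}$. So $U\mapsto E_T(\br^U)$ is continuous, and (c) follows from (b).
\end{proof}

\begin{proof}[Proof of \eqref{eq:fid}]
Construct $A$ from $\rho$ and $B$ from $\sigma$. Write $A(1)=A(0)+A'$ and $B(1)=B(0)+B'$. In the Hilbert--Schmidt inner product, $A'$ and $B'$ are orthogonal to both $A(0)$ and $B(0)$. The left side of \eqref{eq:fid} is $Z=\langle A(0),B(0)\rangle$.

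The operators $A(1)$ and $B(1)$ are $\rho^{1/2}$ and $\sigma^{1/2}$ multiplied on the right by contractions. So $Z+\operatorname{Re}\langle A',B'\rangle\le F(\rho,\sigma)$. The Cauchy--Schwarz inequality for $A(0)+A'$ and $B(0)-B'$ gives $Z-\operatorname{Re}\langle A',B'\rangle\le1$. Add the two inequalities.
\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}
\begin{lemma}\label{lem:count}
Along every regular sequence, $\log C_\nu=o(N)$.
\end{lemma}
\begin{proof}
By Frobenius reciprocity and a count of dimensions, inducing from or restricting to a subgroup multiplies the number of irreducible constituents by at most the index.

Let $\nu'$ consist of the first $d$ rows of $\nu$, and let $\nu''$ consist of the remaining rows, with $q$ boxes in all. Then $[\nu]$ is contained in the representation induced from $[\nu']\otimes[\nu'']$. The latter is a direct sum of spaces $W_J$, indexed by the $q$-subsets $J$ of $[N]$. The group $G=\prod_j\mathfrak S_{X_j}$ permutes these spaces, with stabilizers $G_J=\prod_j\mathfrak S_{X_j\setminus J}\times\mathfrak S_{X_j\cap J}$. Each orbit contributes the representation of $G$ induced from one $W_J$, and the indices $[G:G_J]$ of the orbits sum to $\binom Nq$.

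On restriction to $G_J$, the factor $[\nu']$ has at most $(N+1)^{k(d+d^2)}$ constituents, by (F4). The factor $[\nu'']$ has at most $k^q$, by the index bound. Thus
\[
C_\nu\le\binom Nq\,k^q\,(N+1)^{k(d+d^2)},
\]
and the claim follows from \eqref{eq:tight}.
\end{proof}

\paragraph{Proof of (a)}
Under the null state $\omega$, Schur--Weyl duality gives $p(\Lambda)=\mu_\Lambda s_\nu(\omega)\prod_jf_{\lambda^j}$. For $\omega$ of infinite rank, this follows by finite-rank approximation. Therefore
\[
\mathbf E\big[e^{N\hat\chi}/C_\nu\big]=\sum_\nu f_\nu s_\nu(\omega)=1,
\]
and Markov's inequality gives the level. Under the alternative, Lemma~\ref{lem:count} shows that an accepted regular sequence has $\hat\chi\le r+o(1)$. So the exponent is at least $K(r+)$, by \eqref{eq:sanov2}. When $r=0$ it is also at least $K^*$, by \eqref{eq:sanov1}.\qed

\paragraph{Proof of (b)}
We use pinching, as in \cite{HT}; see also \cite{HF} for sandwiched divergences in composite testing. Fix $0<r'<r$ and a state $\omega$ of finite rank $d$ for which $B=\sup_u(\Phi_\omega(u)-ur')$ is finite. It suffices to bound the upper limit in (b) by $B$.

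Average $U^{\otimes N}\Theta\,(U^*)^{\otimes N}$ over the unitaries $U$ that act as a phase on each eigenspace of $\omega$, including its kernel. The result is $\sum_wQ_w\Theta Q_w$, where $Q_w$ is the projector specifying the number of systems in each eigenspace. Keep only the terms with no system in the kernel. There are at most $(N+1)^d$ of them, and their sum $\bar\Theta$ commutes with $\Omega=\omega^{\otimes N}$.

Let $p_0(y)$ and $p_1(y)$ be the eigenvalues of $\Omega$ and $\bar\Theta$ in a common eigenbasis of the support of $\Omega$. Let $T(y)$ be the diagonal entries of $T_N$ in this basis. Then
\begin{equation}\label{eq:cl}
\alpha_N(\omega)=\sum_yp_0(y)\big(1-T(y)\big),\qquad
\sup_U\beta_N(\br^U)\ge\sum_yp_1(y)T(y).
\end{equation}

For $a=1/(1+u)$ and $Y=\Omega^{u/2}\Theta\,\Omega^{u/2}$, we have $\sum_yp_1^ap_0^{1-a}=\sum_w\Tr(Q_wYQ_w)^a$. This is at least $\Tr Y^a$, by concavity of the trace function. It is at most $(N+1)^d\Tr Y^a$, by eigenvalue interlacing. Hence
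\[
\frac1N\log\sum_yp_1^ap_0^{1-a}\to\psi(a):=-a\,\Phi_\omega\Big(\frac{1-a}a\Big),\qquad0<a<1.
\]
The function $\psi$ is convex, being a limit of convex functions. It is also smooth. To see this, write the compression of $\rho_j$ to the support of $\omega$ as $R_jR_j^*$ with $R_j$ injective. Then the $j$th trace in \eqref{eq:Phi} equals $\Tr(R_j^*\omega^uR_j)^a$, and the matrix inside is positive definite. It follows that $\Phi_\omega(u)=-(1+u)\psi(\frac1{1+u})$ is smooth and concave. Being nonnegative on a half-line, it is nondecreasing.

Let $\pi$ be the probability distribution proportional to $p_1^ap_0^{1-a}$. Under $\pi$, the normalized cumulant generating function of $\log(p_1/p_0)$ converges near zero to $\psi(a+\cdot)-\psi(a)$. By Chernoff's bound, $\frac1N\log(p_1/p_0)\to\psi'(a)$ in probability. Consequently, in probability under $\pi$,
\[
\frac1N\log\frac\pi{p_0}\to\Phi_\omega'(u),\qquad
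\frac1N\log\frac\pi{p_1}\to\Phi_\omega(u)-u\Phi_\omega'(u).
\]
If $\Phi'_\omega(u)<r$, the first limit and \eqref{eq:cl} force $\sum_y\pi(y)T(y)\to1$. The second limit then shows that the upper limit in (b) is at most $\Phi_\omega(u)-u\Phi'_\omega(u)$.

It remains to choose $u$. Since $B<\infty$, we have $\lim_{u\to\infty}\Phi'_\omega(u)\le r'$. If some $u$ has $r'\le\Phi'_\omega(u)<r$, the bound is at most $\Phi_\omega(u)-ur'\le B$. Otherwise, by continuity, $\Phi'_\omega<r'$ everywhere. The bound is then at most $\Phi_\omega(u)\le B+ur'$ for every $u$, and we let $u\downarrow0$.\qed

\paragraph{Proof of (c)}
Part (a) at constant level and Theorem~\ref{thm:converse}(a) give $K(0+)\le K^*$. Suppose that $K(0+)<B<K^*$. By (b), for each $r>0$ the entropy test of level $e^{-rN}$ has $\beta_N\ge e^{-BN}$ for all large $N$. The same then holds at level $e^{-r_NN}$, if $r_N\to0$ slowly enough. This contradicts the last sentence of the proof of (a).

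Finally, suppose that $\rho_j\ge\kappa I$ for all $j$, with $\kappa>0$. Since $\Tr\omega^{u/(1+u)}\ge1$, we have $0\le\Phi_\omega\le\log(1/\kappa)$. The functions $r\mapsto\sup_u(\Phi_\omega(u)-ur)$ are therefore convex and uniformly bounded on $[0,\infty)$. They have a common Lipschitz constant on each $[r_0,\infty)$ with $r_0>0$, and so does their infimum $K$.\qed

\end{document}
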